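\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\def \E{\mathbf{E}}
\def \e{\epsilon}
\newcommand{\av}[1]{\langle #1\rangle}
\newtheorem{theorem}{\scshape \mdseries Theorem}[section]
\newtheorem{lemma}[theorem]{\scshape \mdseries Lemma}
\newtheorem{coro}[theorem]{\scshape \mdseries Corollary}

\begin{document}

\title{\sf Symmetric Bernoulli Matrices with the Gaussian Restricted Isometry Bound from $O(1)$ Random Bits per Row}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent
{\bf Abstract}\ \
A good measurement matrix for compressed sensing should have few rows and need little randomness.
Fan, Huang and Zhu proposed taking $n$ rows of an $N\times N$ random symmetric Bernoulli matrix, which costs at least $nN/2$ random bits.
We construct a partial symmetric Bernoulli matrix, in polynomial time, from $O(n)$ random bits.
With high probability it has the restricted isometry property of order $k$ with constant $\delta$ once
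$n\ge(2+\e)k\log(CN/k)/(\delta-\log(1+\delta))$, where the constants depend only on $\delta$ and $\e$.
This matches the leading constant of the bound for fully random Gaussian matrices.
The best published construction with $O(k\log(N/k))$ rows uses a factor $\log k$ more bits, is not symmetric, and does not give this constant.

\section{Introduction}
Compressed sensing, initiated by Cand\`es, Romberg and Tao \cite{crt} and by Donoho \cite{don}, asks for a vector $x\in\mathbb{R}^N$ given $y=\Phi x$, where $\Phi$ has $n<N$ rows.
The vector is assumed to be {\it $k$-sparse}, that is, to have at most $k$ nonzero coordinates, and the standard decoder is
$$\min\|x\|_1 \mbox{~~subject to~~} \Phi x=y. \eqno(1.1)$$
Write $\delta_k(\Phi)$ for the least $\delta$ such that every $k$-sparse $x$ satisfies
$$\left|\|\Phi x\|_2^2-\|x\|_2^2\right|\le\delta\|x\|_2^2. \eqno(1.2)$$
Inequality (1.2) is the {\it Restricted Isometry Property} (RIP).
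If $\delta_{2k}(\Phi)<1/\sqrt2$, then (1.1) recovers every $k$-sparse vector \cite{cz}.

For fixed $\delta$, matrices with independent Gaussian or Bernoulli entries have RIP with $O(k\log(eN/k))$ rows \cite{bar}.
In the Gaussian case, the chi-square tail bound and a net show that
$$n=\frac{2+o(1)}{\psi(\delta)}\,k\log(N/k),\qquad \psi(\delta):=\delta-\log(1+\delta), \eqno(1.3)$$
rows suffice as $k/N\to0$. The bounds of Blanchard, Cartis and Tanner \cite{bct} reduce to (1.3) in this limit.

Deterministic constructions are far from (1.3).
Bourgain et al. \cite{bou} passed the sparsity $n^{1/2}$, and K\"ummerle and Mixon \cite{km} recently reached $n^{2/3-o(1)}$.
Bandeira, Fickus, Mixon and Moreira \cite{bfmm} asked how many rows are needed when the number of random bits is limited.
With $n=O(k\log(N/k))$ rows, the construction of Kane and Nelson \cite{kn} uses $O(n\log n)$ bits.
Rao \cite{rao} lowered this to $O(n\log k)$, the smallest published bound known to us. Neither result specifies the constant in $n$.

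Fan, Huang and Zhu \cite{fhz} proposed saving random bits through symmetry.
Call an $n\times N$ matrix $(r_{ij})$ with entries $\pm1$ a {\it partial symmetric sign matrix} if $r_{ij}=r_{ji}$ for $i,j\le n$.
Their main theorem \cite[Theorem 2.4]{fhz} states that a uniformly random matrix of this kind, divided by $\sqrt n$, has RIP with probability $1-2e^{-c_2n}$ if $n\ge c_1^{-1}k\log(N/k)$. The constants $c_1,c_2$ depend on $\delta$ and are not specified.
Symmetry alone saves at most half of the bits.
In this paper we keep the symmetry and the Bernoulli entries, bring the number of rows down to (1.3), and at the same time bring the number of bits down to $O(n)$.

\section{Our contribution}
Logarithms are natural. The letter $C$ and the symbol $O(\cdot)$ refer to absolute constants, unless a dependence is indicated.
A random object is {\it generated from $\sigma$ bits} if it is computed from at most $\sigma$ fair bits in time polynomial in $\sigma$ and the dimensions.
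We write $A\circ B$ for the entrywise product, and call a matrix with entries in $\{0,\pm1\}$ a {\it mask}.
For real $1\le s\le N$ put $h(s,N)=s\log(eN/s)$. This is increasing in $s$ and is at least $\max\{s,\log(eN)\}$.
Finally, let
$$\|A\|_{b,s}=\max\{y^TAx:\ \|x\|_2,\|y\|_2\le1,\ y \mbox{ is $b$-sparse},\ x\mbox{ is $s$-sparse}\},$$
which is $0$ if $b<1$ or $s<1$.

The factor $\log k$ in \cite{rao} is the price of controlling entries of $\Phi x$ of every size through a single high moment.
Our key lemma avoids it. It bounds $\|A\|_{b,s}$ by a recursion in which each level needs only two counting estimates, and the costs of the levels decrease geometrically.

\begin{lemma}
Let $1\le b\le n$, $1\le s\le N$, $T\ge h(b,n)+h(s,N)$ and $1\le t\le T$.
There is an $n\times N$ sign matrix $G$, generated from $O(T+t\log(es))$ bits, such that for every fixed mask $B$,
$$\Pr\left[\|B\circ G\|_{b,s}\le C\sqrt T\right]\ge1-Ce^{-t}.$$
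\end{lemma}

In the next three theorems $1\le k\le N$, and $R$ is a random $n\times N$ partial symmetric sign matrix.
The conclusions hold for every fixed partial symmetric sign matrix $S$, with
$$\Phi=n^{-1/2}\,S\circ R .$$
The distribution of $R$ does not depend on $S$, and the reader may think of $S$ as the all-ones matrix.
The first theorem has unspecified constants but is uniform in all the parameters.

\begin{theorem}
Let $t\ge1$, $\max\{h(k,N),t\}\le L\le n\le N$ and $\rho=\log(en/L)$.
There is an $R$, generated from $O(L\rho+t\log(ek))$ bits, such that with probability at least $1-Ce^{-t}$,
$$\delta_k(\Phi)\le C\sqrt{L/n}\quad\mbox{and}\quad \|S\circ R\|_{L,k}\le C\sqrt{L\rho}.$$
\end{theorem}

Note that $L\rho\le n$. The second theorem says that, on one event common to all sparse vectors, $\|\Phi x\|_2^2$ concentrates at the chi-square rate.

\begin{theorem}
For every $\eta>0$ there is a constant $C_\eta$ with the following property.
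Let $k\log(C_\eta N/k)\le n\le N$ and $1\le t\le n/C_\eta$.
There are an $R$, generated from $C_\eta(n+t\log(ek))$ bits, and an event $\mathcal E$ (depending on $S$) with $\Pr[\mathcal E]\ge1-Ce^{-t}$, such that for every $k$-sparse unit vector $x$ and every $0<\delta\le1$,
$$\Pr\left[\mathcal E\mbox{ and }\left|\|\Phi x\|_2^2-1\right|\ge\delta\right]\le\exp\left(-n\left(\psi(\delta)/2-\eta\right)\right). \eqno(2.1)$$
\end{theorem}

This gives our main result.

\begin{theorem}
For every $0<\delta<1$ and $\e>0$ there are $C_1,c_1>0$, depending only on $\delta$ and $\e$, with the following property. Let
$$\frac{2+\e}{\delta-\log(1+\delta)}\;k\log\frac{C_1N}{k}\le n\le N \eqno(2.2)$$
and $1\le t\le c_1n$. There is an $R$, generated from $C_1(n+t\log(ek))$ bits, such that $\delta_k(\Phi)\le\delta$ with probability at least $1-Ce^{-t}$.
\end{theorem}

\begin{coro}
Assume (2.2).

(i) There is an $N\times N$ symmetric matrix, generated from $O_{\delta,\e}(n)$ bits, whose entries on and above the diagonal are pairwise independent uniform signs, and whose first $n$ rows, divided by $\sqrt n$, satisfy $\delta_k\le\delta$ with probability at least $1-C\exp(-c_1n/\log(ek))$.

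(ii) The fully random matrix of \cite{fhz}, divided by $\sqrt n$, satisfies $\delta_k\le\delta$ with probability at least $1-Ce^{-c_1n}$.
\end{coro}

Apply part (i) with order $2k$, $\delta=0.705$ and $\e=0.05$.
It follows that $n=\lceil24k\log(CN/k)\rceil\le N$ rows and $O(k\log(eN/k))$ random bits suffice, with high probability, for (1.1) to recover all $k$-sparse vectors.

\medskip
{\bf Remark:}
The proof in \cite{fhz} rests on the claim (Lemma 2.1 there) that $\E\prod_i\exp(\theta(Rx)_i^2)$ factorizes for the uniformly random $R$. This claim is false.
For $n=3$ and $x=(1,1,1,0,\ldots,0)$, each $(Rx)_i^2$ equals $1$ or $9$.
The three events $(Rx)_i^2=9$ have probability $1/4$ and are pairwise independent, but their intersection has probability $1/32$.
So the two sides differ by $(e^{9\theta}-e^\theta)^3/64$.
We use no result of \cite{fhz}, and Corollary 2.5(ii) shows that the conclusion of its main theorem is nevertheless true.

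\section{Proofs}
For a function $f$ on a finite set, $\av f$ denotes its average. We use three known constructions, all computable in polynomial time.

\begin{lemma}
(i) {\em \cite{nn,aghp}} For $0<\gamma<1$, one can generate $m$ signs from $O(\log(2m/\gamma))$ bits so that the product of any nonempty set of them has expectation at most $\gamma$ in absolute value. Such signs are called $\gamma$-biased.

(ii) {\em \cite{gg}} For each $\beta>0$ there is a power of two $\Delta$ such that, for every power of four $K$, there is a $\Delta$-regular undirected multigraph on $K$ vertices whose normalized adjacency matrix has norm at most $\beta$ on the vectors with sum zero.

(iii) {\em \cite[Theorem 1.5]{guv}} For even $w\ge4M$ and $0<\gamma<1$ there is a map ${\rm Ext}:\{0,1\}^w\times\{0,1\}^d\to\{0,1\}^M$, with $d=O(\log(w/\gamma))$, such that for every $f:\{0,1\}^M\to[0,1]$ at most $2^{w/2+1}$ strings $z$ satisfy $|\av{f({\rm Ext}(z,\cdot))}-\av f|>\gamma$.
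\end{lemma}

In (ii) one takes a power of the graph of \cite{gg}.
In (iii) one takes the extractor for min-entropy $w/2$ and error $\gamma$. The uniform distribution on $2^{w/2}$ strings that deviate in the same direction would contradict its definition.

Part (i) with $\gamma=2^{-s}/N$ gives a map
$$g:\{0,1\}^M\to\{\pm1\}^N,\qquad M=O(h(s,N)). \eqno(3.1)$$
By Fourier inversion, on any set of at most $s$ coordinates, $g$ takes each sign pattern with a probability within a factor $1\pm1/N$ of the uniform one.
The next consequence is due to Alon, Goldreich and Mansour.

\begin{lemma}{\em \cite{agm}}
Let $n,q,u,d$ be positive integers with $n\le q2^u$.
From $O(q(u+d))$ bits one can generate $\xi_1,\ldots,\xi_n\in\{0,1\}^d$ whose law is within total variation distance $2^{-qu}$ of a $q$-wise independent law with uniform marginals.
\end{lemma}

\noindent{\bf Proof.}
At most $D=(e2^{u+d})^q$ nontrivial parities $\chi$ involve at most $q$ of the $\xi_i$.
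Let the $nd$ bits have a $(2^{-qu}/D)$-biased law $\mu$.
For each such $\chi$, add to $\mu$ the uniform probability measure on the half-cube where $\chi$ has the sign opposite to $\E_\mu\chi$, with weight $|\E_\mu\chi|$.
This cancels the bias of $\chi$ and changes no other nontrivial Fourier coefficient.
The added mass is at most $2^{-qu}$, and it remains to normalize. \hfill$\blacksquare$

\medskip
The next lemma replaces a large sample space by small ones.
Its local step is a variant of the sample-then-extract method of Nisan and Zuckerman \cite{nz} and Vadhan \cite{vad}. For related extractors and samplers see \cite{zuc,xz}.

\begin{lemma}
Let $n,q,u,M$ be positive integers with $n\le q2^u$ and $M\le qu$.
There are $d=O(u)$ and random maps $F_1,\ldots,F_n:\{0,1\}^d\to\{0,1\}^M$, determined by $O(qu)$ bits and computable in time polynomial in $n$ and $qu$, such that for any fixed $f_1,\ldots,f_n:\{0,1\}^M\to[0,1]$, with probability at least $1-4\cdot2^{-qu}$,
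$$\sum_{i=1}^n\left|\av{f_i(F_i(\cdot))}-\av{f_i}\right|\le q2^{-u}. \eqno(3.2)$$
\end{lemma}

\noindent{\bf Proof.}
Put $p=qu$. If $p$ is at most an absolute constant, identity maps will do, so let $p$ be large.
We compose at most four independent families of maps.
Each uses $O(p)$ bits and has total error at most $q2^{-u}/4$, except with probability $2^{-p}$.
Each is applied, conditionally on the earlier families, to the functions $f_i$ composed with those families.

{\it The global step.}
Use Lemma 3.1(iii) with $w=6p$ and $\gamma=2^{-2u-2}$, and let $F_i={\rm Ext}(z,\cdot)$ for a single uniform $z$.
Since $n\le q2^u\le2^p$, the total error is at most $n\gamma\le q2^{-u}/4$, except with probability $n2^{1-3p}\le2^{-p}$.
The new input length is $O(u+\log p)$. If $u\ge\log p$, we are done.

{\it The local step.}
Now $u<\log p$, and the current input length, again called $M$, is $O(\log p)$.
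Let $\beta=2^{-33}$ and take $\Delta$ from Lemma 3.1(ii). Put
$$m=50u,\qquad \gamma=2^{-m},\qquad \ell=c(m+M),\qquad w=m\ell,$$
where $c$ is a large even absolute constant. Then $\Delta^m\le2^{\ell/16}$, $\ell\ge512/\beta$ and $w=O(\log^2p)\le p$.
Let $K$ be the least power of four with $Kw\ge512p/\beta$, so that $Kw\le2^{44}p$.

We need a map $E:\{0,1\}^w\times[w]\times\{0,1\}^{d'}\to\{0,1\}^M$ such that, for any $[0,1]$-valued functions $(f_a)_{a\in[w]}$, all but at most $2^{2w/3}$ strings $z$ satisfy
$$\frac1w\sum_{a=1}^w\left|\av{f_a(E(z,a,\cdot))}-\av{f_a}\right|\le\gamma. \eqno(3.3)$$
Lemma 3.1(iii) provides one with $d'=O(u+\log w)$, because $w2^{w/2+1}\le2^{2w/3}$. A second choice is given below.

Fill the cells $(r,v)\in[m]\times[K]$ with independent uniform strings $X_{r,v}\in\{0,1\}^\ell$. This takes $Kw=O(p)$ bits.
For a walk $I=(v_1,\ldots,v_m)$ in the graph of Lemma 3.1(ii), put $X_I=(X_{1,v_1},\ldots,X_{m,v_m})\in\{0,1\}^w$. Walks are counted with edge multiplicities.
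Label the indices $i$ by distinct triples $(v,a,a')\in[K]\times[w]\times[2^u]$, and give unused triples the zero function. Define
$$F_{v,a,a'}(\omega,y)=E(X_I,a,y),$$
where $I$ is the walk from $v$ with steps $\omega\in[\Delta]^{m-1}$. The new input length is $d'+O(u)$.

Call $I$ {\it bad} if $z=X_I$ violates (3.3) for the family $(f_{v_1,a,a'})_a$ for some $a'$.
Reveal the layers $r=1,\ldots,m$ in order, and let $\pi_r(I)$ be the conditional probability that $I$ is bad after $r$ layers. This is a martingale with
$$\pi_0(I)\le2^{u-w/3}\le2^{-w/4},\qquad \pi_r(I)\le2^\ell\pi_{r-1}(I).$$
Mark the cell $(r,v)$ if $\pi_r(I)>2^{\ell/8}\pi_{r-1}(I)$ for one of the $\Delta^{m-1}$ walks with $v_r=v$.
If a bad walk meets $j$ marked cells, then $1=\pi_m(I)\le2^{-w/4+w/8+j\ell}$, so $j\ge m/8$.

Given the earlier layers, the cells of a layer are marked independently.
By Markov's inequality each is marked with probability at most $\Delta^m2^{-\ell/8}\le2^{-\ell/16}$.
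So the probability that at least $\beta Km/16$ cells are marked is at most
$$2^{Km}\,2^{-\beta Km\ell/256}\le2^{-\beta Kw/512}\le2^{-p}.$$

Suppose that fewer cells are marked. Call a layer {\it sparse} if it has at most $\beta K$ marked cells.
Fewer than $m/16$ layers are not sparse, so a bad walk meets marked cells in at least $m/16$ sparse layers.
Let $\Gamma$ be the normalized adjacency matrix, and let $\Pi,\Pi'$ be the coordinate projections onto the marked cells of two sparse layers. Then $\|\Pi\Gamma^r\Pi'\|\le2\beta$ for all $r\ge1$.
Hence a uniform walk meets marked cells in $j$ prescribed sparse layers with probability at most $(2\beta)^j$.
The fraction of bad walks is therefore at most $2^m(2\beta)^{m/16}=\gamma$. By (3.3), the total error is at most
$$2\gamma Kw2^u\le2^{45}qu\,2^{-49u}\le q2^{-u}/4 .$$

{\it The last step.}
Two local steps with the above $E$ reduce the input length to $O(u+\log\log p)$ and then to $O(u+\log\log\log p)$.
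We are done unless $u<\log\log\log p$.
In that case we make one more local step, in which $w=O((\log\log\log p)^2)$, using a map $E$ with $d'=2m+3$.

To see that this map exists, choose all its values independently and uniformly, and fix functions $f_a$ whose values are multiples of $\gamma/4$.
Apply Hoeffding's inequality for each of the $2^w$ choices of signs in (3.3).
The left side of (3.3) exceeds $\gamma/2$ with probability at most $2^we^{-4w}\le2^{-2w}$, independently for different $z$.
So this happens for at least $2^{2w/3}$ strings with probability at most $2^{-w2^{2w/3}}$.
There are $(1+4/\gamma)^{w2^M}<2^{w2^{2w/3}}$ such families, so some $E$ works for all of them.
Rounding general functions down to multiples of $\gamma/4$ gives (3.3).
Exhaustive search finds $E$ in time $2^{2^{O(w)}}$, which is polynomial in $p$. \hfill$\blacksquare$

\begin{lemma}
Under the hypotheses of Lemma 3.3, there are $Z_1,\ldots,Z_n\in\{0,1\}^M$, generated from $O(qu)$ bits, with the following properties.

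(i) If $|J|\le q$ and the $f_i$ are positive functions with $\max f_i\le2^u\min f_i$, then
$$\E\prod_{i\in J}f_i(Z_i)\le6e^q\prod_{i\in J}\av{f_i}.$$

(ii) If $q$ is even, $0\le f_i\le1$ and $V=\sum_i\av{f_i^2}$, then with probability at least $1-10\cdot2^{-q}$,
$$\Big|\sum_{i=1}^n\left(f_i(Z_i)-\av{f_i}\right)\Big|\le C(\sqrt{qV}+q).$$
\end{lemma}

\noindent{\bf Proof.}
Let $Z_i=F_i(\xi_i)$, with $F$ from Lemma 3.3 and an independent $\xi$ from Lemma 3.2.
At a cost of $2^{-qu}$ in probability, we may treat $\xi$ as $q$-wise independent.

For (i), rescale so that $2^{-u}\le f_i\le1$.
If (3.2) holds, the conditional expectation given $F$ is at most $\exp(2^u\cdot q2^{-u})\prod_J\av{f_i}$.
The exceptional events contribute at most $5\cdot2^{-qu}\le5\prod_J\av{f_i}$.

For (ii), fix $F$ satisfying (3.2) for both $(f_i)$ and $(f_i^2)$.
The conditional mean of $\sum_if_i(Z_i)$ is within $q$ of $\sum_i\av{f_i}$, and the variances sum to at most $V+q$.
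The $q$th central moment is the same as for independent summands.
By Bernstein's inequality, its $q$th root is $O(\sqrt{qV}+q)$. Now apply Markov's inequality. \hfill$\blacksquare$

\medskip
We also fix some nets. For each set of $\lfloor s\rfloor$ coordinates of $\mathbb{R}^N$, take a $1/4$-net of its unit sphere with at most $9^s$ points, and close it under changes of signs of coordinates.
The union $\mathcal N_s$ of these sets has at most $18^se^{h(s,N)}\le e^{4h(s,N)}$ points.
For a seminorm, or the absolute value of a quadratic form, the maximum over $s$-sparse unit vectors is at most twice the maximum over $\mathcal N_s$.

\medskip
\noindent{\bf Proof of Lemma 2.1.}
{\it Step 1: a counting estimate.}
We generate $G$ from $O(T)$ bits so that, for each mask $B$, with probability at least $1-6e^{-T}$ the matrix $A=B\circ G$ satisfies
$$\#\{i:\ |(Ax)_i|>\alpha/\sqrt b\}\le b/1024\quad\mbox{for all }x\in\mathcal N_s,\qquad\mbox{where }\alpha=C\sqrt T. \eqno(3.4)$$
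Let $q=\lfloor b/1024\rfloor+1\le b$ and $u=\lceil cT/q\rceil$, with $c\ge12$ a large absolute constant.
Since $h(q,n)\le T$, we have $n\le q2^u$. Also $M\le qu$ in (3.1), and $qu=O(T)$.
Let the $i$th row of $G$ be $g(Z_i)$, with $Z_i$ from Lemma 3.4.

Fix $x\in\mathcal N_s$, and let $D_i$ be the set of $z$ with $|\sum_jB_{ij}g_j(z)x_j|>\sqrt{2(u+2)}$. This threshold is $O(\sqrt{T/b})$.
By Hoeffding's inequality, $D_i$ has density at most $4e^{-u-2}\le2^{-u}$.
Apply Lemma 3.4(i) to $f_i=\max\{{\bf 1}_{D_i},2^{-u}\}$.
The probability that $Z_i\in D_i$ for at least $q$ indices is at most
$$\binom nq\,6e^q\,2^{q(1-u)}\le6e^{3T}2^{-cT}\le6e^{-5T}.$$
A union bound over $\mathcal N_s$ proves (3.4).
The same construction applies to the transpose, with $(b,n)$ and $(s,N)$ interchanged.

{\it Step 2: a recursion.}
If $A$ satisfies (3.4) and its transposed version, then
$$\|A\|_{b,s}\le2\|A\|_{b/16,\,s/16}+8\alpha. \eqno(3.5)$$
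We split vectors into large and small coordinates, in the spirit of the Kahn--Szemer\'edi argument \cite{fks}.
Put $\nu=\|A\|_{b,s}$, and let $y,x$ attain it.
Write $y=y'+y''$, where $y'$ keeps the coordinates of absolute value greater than $4/\sqrt b$. Split $x=x'+x''$ likewise at $4/\sqrt s$.
Then $y'$ is $(b/16)$-sparse and $x'$ is $(s/16)$-sparse.

For $z\in\mathcal N_s$, the restriction of $y''$ to the rows counted in (3.4) has norm at most $(4/\sqrt b)\sqrt{b/1024}=1/8$.
Since $\|y''\|_1\le\sqrt b$, we get $|y''^TAz|\le\alpha+\nu/8$.
Hence $|y''^TAx|\le2\alpha+\nu/4$, and symmetrically $|y'^TAx''|\le2\alpha+\nu/4$. Thus
$$\nu=y'^TAx'+y''^TAx+y'^TAx''\le\|A\|_{b/16,\,s/16}+4\alpha+\nu/2,$$
which is (3.5).

{\it Step 3: the bottom level.}
Here we use the moment argument of \cite{bfmm,rao}.
Let $p\in[5T,7T]$ be even and let the entries of $G$ be $(2s)^{-p/2}$-biased. This takes $O(T\log(es))$ bits.
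Let $y,x$ be unit vectors that are $b$-sparse and $s$-sparse. Expanding the power and using Khintchine's inequality,
$$\E\left(y^T(B\circ G)x\right)^p\le p^{p/2}+(2s)^{-p/2}(bs)^{p/2}\le2p^{p/2}.$$
Markov's inequality and the two nets give $\|B\circ G\|_{b,s}\le4e\sqrt p$ with probability at least $1-2e^{-T}$.

{\it Step 4: combining the levels.}
Put $b_m=16^{-m}b$, $s_m=16^{-m}s$ and $T_m=2\cdot8^{-m}T$. As long as $b_m,s_m\ge1$,
$$h(b_m,n)+h(s_m,N)\le16^{-m}(1+m\log16)T\le T_m .$$
Let $m_*$ be the first $m\ge0$ with $\min\{b_m,s_m\}<1$ or $T_m\le8t$. Then $T_{m_*}\ge t$.
For each $m<m_*$, take the two matrices of Step 1 with parameters $(b_m,s_m,T_m)$.
If $b_{m_*},s_{m_*}\ge1$, take also the matrix of Step 3 at level $m_*$.
Let $G$ be the entrywise product of all these matrices, chosen independently. It uses $O(T+t\log(es))$ bits.

When one factor is analysed, the others can be conditioned on and absorbed into the mask.
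So all the estimates hold for the same matrix $A=B\circ G$, except with probability at most $12\sum_{m\le m_*}e^{-T_m}=O(e^{-t})$. Iterating (3.5) gives
$$\|A\|_{b,s}\le C\sum_{m\le m_*}2^m\sqrt{T_m}=O(\sqrt T). \eqno\blacksquare$$

\noindent{\bf Proof of Theorem 2.2.}
We use repeatedly that $L\rho^2\le4n$. Put $\tau=4\rho$.

{\it Step 1: a matrix without symmetry.}
Take $G$ from Lemma 2.1 with $b=L$, $s=k$ and $T=2L\rho$.
Let $G'$ be independent of $G$, with rows $g(Z_i)$. Here $g$ is the map (3.1) for $s=k$, and Lemma 3.4 is used with $u=\lceil2\rho\rceil$ and an even $q=O(L)$ such that $q\ge\max\{M,8L\}$.
Then $2^{-q}|\mathcal N_k|\le e^{-t}$. Put $P=G\circ G'$.

We claim that for each mask $B$, with probability $1-O(e^{-t})$, we have $\|B\circ P\|_{L,k}=O(\sqrt{L\rho})$ and, for every $x\in\mathcal N_k$, the vector $v=(B\circ P)x$ satisfies:

(a) $\sum_{i\in I}v_i^2=O((L+|I|)\rho)$ for every set $I$;

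(b) $\#\{i:v_i^2>\tau\}=O(L)$ and $\sum_i\min\{v_i^2,\tau\}^2=O(n)$;

(c) $\|v\|_2^2=\sum_{i,j}B_{ij}^2x_j^2+O(\sqrt{Ln})$.

\noindent
The norm bound is Lemma 2.1, and (a) follows by cutting $I$ into sets of size at most $L$.
Now condition on $G$. If $Z_i$ were uniform, we would have $\Pr[v_i^2>r]\le4e^{-r/2}$ and $|\E v_i^2-\sum_jB_{ij}^2x_j^2|\le1/N$, and hence
$$\Pr[v_i^2>\tau]\le L/n,\qquad \E(v_i^2-\tau)_+\le2L/n,\qquad \E v_i^8=O(1).$$
Apply Lemma 3.4(ii) to ${\bf 1}\{v_i^2>\tau\}$, to $\min\{v_i^2/\tau,1\}$ and to the square of the latter, and take a union bound over $\mathcal N_k$.
We obtain (b) and
$$\sum_i\min\{v_i^2,\tau\}=\sum_{i,j}B_{ij}^2x_j^2+O(\sqrt{Ln}+L\tau).$$
By (a) and (b), removing the truncation changes the sum by $O(L\rho)$. This proves (c).

{\it Step 2: symmetrization.}
Let $Q$ be an independent copy of $P$.
Independently, take signs $\zeta_1,\ldots,\zeta_n$ from Lemma 3.2, with $d=1$ and with $2q$ in place of $q$.
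For $j>n$ set $\zeta_j=1$ and $Q_{ji}=1$. Define
$$r_{ij}=\zeta_iP_{ij}Q_{ji}\qquad(i\le n,\ i\le j),$$
and complete $R$ by symmetry. The number of bits is as stated. Put
$$U_{ij}={\bf 1}\{j\ge i\}S_{ij}Q_{ji}P_{ij},\qquad V_{ij}={\bf 1}\{j<i\}S_{ij}P_{ji}Q_{ij}.$$
Then $((S\circ R)x)_i=\zeta_iv_i+w_i$, where $v=Ux$ and $w=V(\zeta\circ x)$.

Given $Q$, the matrix $U$ is a mask times $P$. Given $P$, the matrix $V$ is a mask times $Q$.
So both satisfy the claim of Step 1 with probability $1-O(e^{-t})$. Fix such $P$ and $Q$.
The bound on $\|S\circ R\|_{L,k}$ follows from the triangle inequality.

Let $x\in\mathcal N_k$. Then $\zeta\circ x\in\mathcal N_k$ for every $\zeta$. The two masks have complementary supports, so (c) gives
$$\|(S\circ R)x\|_2^2=n+O(\sqrt{Ln})+2X,\qquad X=\sum_i\zeta_iv_iw_i .$$
Suppose first that the $\zeta_i$ are independent uniform signs.
By (a) and (b), the terms with $\max\{v_i^2,w_i^2\}>\tau$ contribute $O(L\rho)$ to $X$.
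The remaining terms form a sum $\sum_i\zeta_ia_i$, where $a_i$ depends only on $\zeta_1,\ldots,\zeta_{i-1}$, and $\sum_ia_i^2=O(n)$ for every $\zeta$ by (b).
Since $\E\exp(\theta\sum_i\zeta_ia_i-\theta^2\sum_ia_i^2/2)\le1$ for all real $\theta$, this sum is subgaussian with variance proxy $O(n)$.
Hence $(\E X^q)^{1/q}=O(\sqrt{Ln})$.

As $X^q$ has degree at most $2q$ in $\zeta$, the same bound holds for $2q$-wise independent signs.
By Markov's inequality, a union bound and Lemma 3.2, $X=O(\sqrt{Ln})$ for all $x\in\mathcal N_k$ with probability $1-O(e^{-t})$.
The bound on $\delta_k(\Phi)$ follows. \hfill$\blacksquare$

\medskip
\noindent{\bf Proof of Theorem 2.3.}
We may assume that $\eta$ is small, and it suffices to prove (2.1) with $O(\eta)$ in place of $\eta$.
Choose $0<\beta<1$ with $\beta\log(3e/(\beta\eta))\le\eta^2$, and put $\Lambda=1/(\beta^2\eta)$.
We take $C_\eta$ large in terms of $\eta$ and $\beta$. Since $n\ge C_\eta$ and $k\le n/\log C_\eta$, we may assume that $n$ is large, $k\le\eta n$ and $h(k,n)\le\beta n$.

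{\it Step 1: the construction.}
Let $R=R_1\circ\cdots\circ R_5$, with independent factors. The first three come from Theorem 2.2.
\begin{itemize}
\item $R_1$ has sparsity $k$ and $L=n$.
\item $R_2$ has sparsity $\lfloor\beta^2k\rfloor$ and $L=\beta n$. It is omitted if $\beta^2k<1$. Otherwise the hypothesis holds because $h(\beta^2k,N)\le\beta^2(1+2\log(1/\beta))n\le\beta n$.
\item $R_3$ is the $n\times n$ matrix for sparsity $k$ and $L=\beta n$, followed by $N-n$ columns of ones.
\end{itemize}
Put $A=S\circ R$, and let $W$ be its left $n\times n$ block.
Conditioning on the other factors in turn, we find an absolute constant $C_0\ge2$ such that, with probability $1-O(e^{-t})$,
$$\|A\|_{n,k}\le C_0\sqrt n,\qquad \|A\|_{\beta n,\,\beta^2k}\le C_0\eta\sqrt n, \eqno(3.6)$$
$$\delta_k(n^{-1/2}W)\le C_0\eta,\qquad \|W\|_{\beta n,\,k}\le C_0\eta\sqrt n. \eqno(3.7)$$
This is the event $\mathcal E$. Put $\tau=C_0^2/\beta$. The last two factors have all their entries equal to $1$ in the first $n$ columns.
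\begin{itemize}
\item For $j>n$, column $j$ of $R_4$ is $Z_j\in\{0,1\}^n$, read as a vector of signs. Here Lemma 3.4 is used with $N$ samples, $M=n$, $q=k$ and $u=\lceil6\Lambda n/k\rceil$.
\item For $j>n$, the $(i,j)$ entry of $R_5$ is $g_j(F_i(\xi_i))$. Here $g$ is the map (3.1) for $s=k$, and the $\xi_i$ are independent and uniform. The maps $F_i$ come from Lemma 3.3 with $q=n$ and a constant $u=u_\eta$, so large that $M\le nu$ and $e^{\tau+1}2^{-u}\le\eta$.
\end{itemize}
These two factors use $O_\eta(n)$ bits.

Fix $x$ and $\delta$, and put $v=Ax$.
Write $x=x^{(1)}+x^{(2)}+x^{(3)}$. Here $x^{(1)}$ keeps the first $n$ coordinates, $x^{(2)}$ keeps the other coordinates with $|x_j|>1/(\beta\sqrt k)$, and $x^{(3)}$ is the rest. So $x^{(2)}$ is $\beta^2k$-sparse.
The block $W$ depends only on $R_1,R_2,R_3$. From now on we condition on these three factors, and we may assume (3.7).
Put $w=Ax^{(1)}$ and $\sigma^2=1-\|x^{(1)}\|_2^2$. Then $w$ is fixed, and
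$$\|w\|_2^2=(1-\sigma^2+O(\eta))n\le2n .$$

{\it Step 2: the rows.}
Let $\theta=\delta/(2+2\delta)\le1/4$, $\theta'=\delta/2$ and $m_i=\min\{v_i^2,\tau\}$.
Given $R_4$, both $f_i=e^{\theta(m_i-\tau)}$ and $f_i=e^{-\theta'v_i^2}$ are $[0,1]$-valued functions of the argument of $g$ in row $i$.
Call $F$ {\it good} if (3.2) holds for both families. This fails with probability at most $8\cdot2^{-nu}\le e^{-n}$.

Let $X$ be the sum $\sum_{j>n}\pm x_j$ with independent uniform signs, and let $\bar f_i$ be the expectation of $f_i$ when $v_i$ is replaced by $w_i+X$.
By (3.1), $\av{f_i}\le(1+1/N)\bar f_i$.
So if $F$ is good and $\av{f_i}\ge e^{-\tau-1}$ for all $i\notin I$, then (3.2) gives
$$\E_\xi\prod_{i\notin I}f_i\le e^{\eta n}\prod_{i\notin I}\av{f_i}\le e^{\eta n+1}\prod_{i\notin I}\bar f_i . \eqno(3.8)$$

{\it Step 3: the lower tail.}
We first recall Bennett's two-point bound \cite{ben}. Let $Y\ge0$, $\E Y=1$, $\E Y^2\le3$ and $s\ge0$.
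The quadratic that agrees with $e^{-sy}$ at $0$ and is tangent to it at $3$ is convex and lies above it on $[0,\infty)$. Hence
$$\E e^{-sY}\le\tfrac23+\tfrac13e^{-3s}\le e^{-s+s^2}.$$
The last inequality holds because the logarithm of the middle term has derivative $-1$ at $0$ and second derivative at most $2$ for $s\ge0$.

Now $X$ is symmetric, $\E X^2=\sigma^2$ and $\E X^4\le3\sigma^4$.
An increasing and a decreasing function of $|X|$ are negatively correlated, so
\begin{align*}
\E e^{-\theta'(w_i+X)^2}&\le e^{-\theta'w_i^2}\;\E\cosh(2\theta'w_iX)\;\E e^{-\theta'X^2}\\
&\le\exp\left(-\theta'(w_i^2+\sigma^2)+\theta'^2(2w_i^2\sigma^2+\sigma^4)\right).
\end{align*}
Let $I=\{i:w_i^2>\tau\}$. Then $|I|\le\beta n$, so $\sum_{i\in I}(w_i^2+\sigma^2)=O(\eta n)$ by (3.7).
For $i\notin I$, Jensen's inequality gives $\av{e^{-\theta'v_i^2}}\ge e^{-\tau-1}$.
Since $2(1-\sigma^2)\sigma^2+\sigma^4\le1$, (3.8) yields $\E_\xi e^{-\theta'\|v\|_2^2}\le\exp(n(-\theta'+\theta'^2+O(\eta)))$ for good $F$. Therefore
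$$\Pr\left[\|v\|_2^2\le(1-\delta)n\right]\le\exp\left(-n\delta^2/4+O(\eta n)\right)+e^{-n}.$$
This is enough, because $\psi(\delta)\le\delta^2/2$.

{\it Step 4: the upper tail, small entries.}
As in \cite{ach}, we linearize the square with a standard normal variable $\chi$:
$$\E e^{\theta(w_i+X)^2}\le\E e^{\sqrt{2\theta}w_i\chi+\theta\sigma^2\chi^2}=(1-2\theta\sigma^2)^{-1/2}\exp\frac{\theta w_i^2}{1-2\theta\sigma^2}.$$
The right side is at least $1$. Multiply over all $i$, and use $e^{z/2}\le(1-z)^{-1/2}$ with $z=2\theta(1-\sigma^2)/(1-2\theta\sigma^2)$.
By (3.8), for good $F$ and every set $I$,
$$\E_\xi\exp\Big(\theta\sum_{i\notin I}m_i\Big)\le(1-2\theta)^{-n/2}e^{O(\eta n)}. \eqno(3.9)$$

{\it Step 5: the upper tail, large entries.}
The largest entries of $v$ can carry a constant fraction of its norm, and we control them through the columns.
Let $b=\lfloor\beta n\rfloor$. Consider the pairs $(I,y)$, where $|I|=b$ and $y$ runs over an $\eta$-net of the unit vectors supported on $I$.
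There are at most $(3en/(\eta b))^b\le e^{\eta n}$ pairs.
Let $A_j$ be the columns of $A$, and put
$$Y_y=\sum_j\varphi\big(x^{(3)}_j\,y^TA_j\big),\qquad \varphi(r)=r\,{\bf 1}\{|r|\le\Lambda\sqrt n/k\}.$$

Condition on $R_5$. For $0\le a\le2$, the quantity $\exp(a\sqrt n\,Y_y)$ is a product of at most $k$ functions $f_j(Z_j)$, each with $\max f_j\le e^{4\Lambda n/k}\min f_j$.
Since $\varphi$ is odd and $|\varphi(r)|\le|r|$, we have $\av{f_j}\le\exp(a^2nx_j^2/2)$.
Lemma 3.4(i) gives $\Pr[Y_y\ge a\sqrt n]\le6e^ke^{-a^2n/2}$.
Put $H_y=\min\{(Y_y)_+^2,4n\}$. As $\theta\le1/4$, integrating this tail bound gives
$$\E e^{\theta H_y}\le7e^k=e^{O(\eta n)}. \eqno(3.10)$$

Suppose now that $\mathcal E$ holds and $\|v\|_2^2\ge(1+\delta)n$.
Let $I$ index the $b$ largest values $|v_i|$. By (3.6), $v_i^2\le\tau$ for $i\notin I$.
Choose $y$ in the net with $y^Tv\ge(1-\eta)\|v_I\|_2$.
By (3.6) and (3.7), $y^TA(x^{(1)}+x^{(2)})=O(\eta\sqrt n)$. Moreover
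$$\big|y^TAx^{(3)}-Y_y\big|\le\frac{k}{\Lambda\sqrt n}\sum_j\big(x_j^{(3)}y^TA_j\big)^2\le\frac{\|A\|_{n,k}^2}{\Lambda\beta^2\sqrt n}\le C_0^2\eta\sqrt n .$$
Since $\|v_I\|_2\le C_0\sqrt n$, it follows that $\|v_I\|_2^2\le(Y_y)_+^2+O(\eta n)$, and hence
$$\sum_{i\notin I}m_i+H_y\ge(1+\delta-O(\eta))n. \eqno(3.11)$$

It remains to bound the probability of (3.11) for a fixed pair $(I,y)$.
The variable $H_y$ involves $\xi_i$ only for $i\in I$, and the goodness of $F$ does not involve $\xi$.
So we may first integrate over $(\xi_i)_{i\notin I}$ by (3.9), and then use (3.10):
$$\E\Big[{\bf 1}\{F\mbox{ good}\}\exp\Big(\theta\sum_{i\notin I}m_i+\theta H_y\Big)\Big]\le(1-2\theta)^{-n/2}e^{O(\eta n)}.$$
We have $\theta(1+\delta)=\delta/2$ and $1-2\theta=1/(1+\delta)$. Markov's inequality and a union bound over the pairs give
$$\Pr\left[\mathcal E\mbox{ and }\|v\|_2^2\ge(1+\delta)n\right]\le\exp\left(-n\psi(\delta)/2+O(\eta n)\right)+e^{-n}.$$
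Together with Step 3, this proves the theorem. \hfill$\blacksquare$

\medskip
\noindent{\bf Proof of Theorem 2.4.}
Choose $\gamma\in(0,1/2)$ and $\eta>0$ so small that
$$\kappa:=\frac{\psi((1-2\gamma)\delta)}2-\eta-\frac{\psi(\delta)}{2+\e}>0 .$$
Put $c_1=\min\{\kappa,1/C_\eta\}$ and $C_1=\max\{C_\eta,3e/\gamma,e^{1/c_1}\}$, and take $R$ from Theorem 2.3.
For each set of $k$ coordinates, take a $\gamma$-net of its unit sphere.
By (2.2), the total number of points is at most $(3eN/(\gamma k))^k\le\exp(n\psi(\delta)/(2+\e))$.
By (2.1), all of them satisfy $|\|\Phi x\|_2^2-1|<(1-2\gamma)\delta$, except with probability $Ce^{-t}+e^{-\kappa n}=O(e^{-t})$.
The norm of a symmetric matrix is at most $(1-2\gamma)^{-1}$ times the largest absolute value of its quadratic form on a $\gamma$-net.
Hence $\delta_k(\Phi)\le\delta$. \hfill$\blacksquare$

\medskip
\noindent{\bf Proof of Corollary 2.5.}
By (2.2) and the choice of $C_1$, we have $c_1n\ge k\ge\log(ek)$. So both values of $t$ below are admissible.

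For (i), take $t=c_1n/\log(ek)$, and extend $R$ to an $N\times N$ symmetric matrix with ones in the lower right block.
Give the unordered pairs $\{i,j\}$, including those with $i=j$, distinct nonzero labels $\lambda_{ij}\in\{0,1\}^{O(\log N)}$.
Let $S_{ij}=(-1)^{z\cdot\lambda_{ij}}$, where $z$ is uniform and independent of $R$. This costs $O(\log N)=O(n)$ more bits.
Conditioning on $R$ shows that the entries of $S\circ R$ on and above the diagonal are pairwise independent and uniform. Conditioning on $S$ gives RIP.

For (ii), take $t=c_1n$, and let $S$ be an independent, uniformly random partial symmetric sign matrix. Then $S\circ R$ is also uniformly random. \hfill$\blacksquare$

\section{Conclusion}
A partial symmetric Bernoulli matrix can meet the Gaussian row count (1.3) while using a bounded number of random bits per row.
In the graph language of \cite{fhz}, the random graph with independent edges can be replaced by one with pairwise independent edges, specified by $O(k\log(eN/k))$ bits.

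Two limitations remain.
First, with $O(n)$ bits our failure probability is $C\exp(-c_1n/\log(ek))$, and to obtain $Ce^{-c_1n}$ we still spend $O(n\log(ek))$ bits.
Second, $\Omega(n)$ bits are necessary for the usual route to RIP through the Johnson--Lindenstrauss inequality \cite{bfmm}, but not for RIP itself.
We do not know whether $o(n)$ bits suffice in polynomial time with $O(k\log(eN/k))$ rows.

\end{document}
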